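# The Dictionaries for Which Greedy Selection Solves Matrix-wise Sparse Nonnegative Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matrix-wise sparse nonnegative least squares, a single budget $q$ bounds the number of non-zero entries of $X\ge0$ in the model $B\approx AX$. We ask for which dictionaries $A$ the entries of $X$ can be ranked, for every $B$, so that the first $q$ entries carry an optimal solution for every $q$. These are the dictionaries on which greedy forward selection can solve the problem exactly. We find all of them, with no assumption on size, rank or signs. They are the orthogonal sums of two-cluster dictionaries, certain planar dictionaries, certain rectangles with at most two additional atoms, and three exceptional subsets of the cuboctahedron. Two-cluster dictionaries can have any size, and coherence arbitrarily close to one. The classification also settles the same question without the nonnegativity constraint. For dictionaries of full column rank, we then determine when each matrix-wise algorithm of Nadisic, Cohen, Vandaele and Gillis is exact for all data. The answer is an explicit list for their three heuristics. For their selection step applied to exact Pareto fronts, it is coNP-hard to decide.

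## 1 Introduction

Sparse nonnegative least squares (NNLS) describes data as additive mixtures of a few known components. In a hyperspectral image, the components are the spectra of materials, and the number of materials differs from pixel to pixel. This led Nadisic et al. (2022) to share one sparsity budget among all data points. Given a dictionary $A\in\mathbb R^{m\times r}$, data $B\in\mathbb R^{m\times n}$ and an integer $q$, their problem is

$$\min_X\ \|B-AX\|_F^2\quad\text{such that}\quad X\ge0\ \text{ and }\ \|X\|_0\le q. \tag{1}$$

### 1.1 Dictionaries and Pareto fronts

Nothing is lost by normalizing the columns of $A$ and deleting zero or repeated columns. We therefore identify $A$ with a finite set $D$ of unit vectors, called *atoms*. The *correlation* of two atoms is their inner product. A dictionary is an *orthogonal sum* of smaller ones if it is their union and their spans are mutually orthogonal.

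For a data vector $b$ and a set $S\subseteq D$, let

$$f_b(S)=\operatorname{dist}(b,\operatorname{cone}S)^2,\qquad C_b(k)=\min_{|S|\le k}f_b(S).$$

The sequence $C_b$ is the *Pareto front* of $b$, and the numbers $d_k=C_b(k-1)-C_b(k)$ are its *gains*. The front is *convex* if its gains are non-increasing.

### 1.2 Ranking the entries

If the atoms are orthogonal, Problem (1) is solved for all budgets at once by sorting the entries of $A^\top B$. In general no such order exists. For the atoms $(1,1,1)/\sqrt3$, $(1,0,0)$, $(0,1,0)$ and $b=(1,1,0)$, the best single atom is the first one, while the best pair consists of the other two.

**Definition 1.** A dictionary is *rankable* if, for every $n$ and $B$, the $rn$ positions of $X$ can be ordered so that, for every $q\le rn$, some optimal solution of (1) is supported on the first $q$ positions.

*Forward selection* repeatedly adds the position that most decreases the NNLS error. A ranking is necessarily a run of this algorithm. Hence a dictionary is rankable exactly when forward selection, with suitable tie-breaking, solves every instance of (1). We ask which dictionaries have this property.

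### 1.3 Contribution and outline of the paper

This work has two parts.

1. We list all rankable dictionaries (Theorem 1). The list contains highly coherent dictionaries of every size, as well as overcomplete ones.
2. For full column rank, we characterize the dictionaries on which each matrix-wise algorithm of Nadisic et al. (2022) is exact for all data (Theorem 2). For the most accurate of them, we show that this property is coNP-hard to recognize (Theorem 3).

We are not aware of earlier work that asks either question for Problem (1).

Section 2 reviews related work. Section 3 proves the classification, Section 4 treats the algorithms, and Section 5 concludes.

## 2 Related work

### 2.1 Algorithms for the matrix-wise problem

The algorithm Salmon (Nadisic et al. 2022) first computes a front for each column of $B$. Its selection step then starts with all sparsity levels at zero and repeatedly raises the level of one column. Among the moves that fit in the budget, it takes one with the largest decrease in error per added entry. It stops when no such move helps. There are three variants.

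- ARBO+S uses exact fronts, computed by branch-and-bound (Nadisic et al. 2020).
- OG+S uses the iterates of nonnegative orthogonal matching pursuit (NNOMP; Bruckstein et al. 2008; Nguyen et al. 2019). NNOMP adds the atom with the largest positive correlation with the residual, solves NNLS on the support, and discards zero entries.
- H+S uses the supports on the homotopy path of $\min_{x\ge0}\frac12\|Ax-b\|^2+\lambda\|x\|_1$ (Osborne et al. 2000), refitted by NNLS. Tied atoms enter one at a time.

A fourth method, OGg, runs NNOMP on the whole matrix until it has $q$ non-zero entries. Nadisic et al. prove an additive error bound for the selection step, and certify it optimal in 19 of their 22 experimental settings.

### 2.2 Guarantees for greedy algorithms

Most guarantees concern the recovery of a sparse vector from data with little or no noise (Couvreur and Bresler 2000; Tropp 2004; Soussen et al. 2013). A typical condition is that the coherence is below $1/(2k-1)$. Huo and Ni (2007) give conditions on an instance under which stepwise methods find a best subset. Das and Kempe (2008) give exact and approximate algorithms for special covariance structures.

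Optimality for all data is studied in approximation theory. Albiac and Wojtaszczyk (2006) characterize the bases of a Banach space for which thresholding always gives a best approximation. In a Hilbert space these bases are orthogonal. The closest work to ours is that of Vishnevetskiy (2022), who gives conditions, some necessary and some sufficient, for pure greedy approximations to coincide with best $m$-term approximations. We treat forward selection with a shared budget, and obtain a complete list.

### 2.3 Ideas that we borrow

Merging convex fronts by sorting their gains is marginal analysis (Fox 1966). The exchange argument in Proposition 1 is the one that makes greedy algorithms exact on ultrametric spaces and trees (Steel 2005; Grinberg and Petrov 2021). The case of equal correlations is close to known results on sparse projection onto permutation-invariant sets (Kyrillidis et al. 2013; Beck and Hallak 2016). Inequality (2) below is the empty-ball condition of Gabriel and Sokal (1969).

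## 3 Classifying the rankable dictionaries

### 3.1 Our main result: the complete list

For linearly independent unit vectors $u,v$, the *arc* $uv$ is the set of unit vectors in $\operatorname{cone}(u,v)$. Its points other than $u$ and $v$ are *inside* it. An *edge* of $D$ is an arc between two atoms with no atom inside. Two distinct edges *cross* if some point is inside both. In that case they span different planes and have four distinct endpoints.

**Theorem 1 (Classification).** *A dictionary is rankable if and only if it is an orthogonal sum of dictionaries, each isometric to one of the following.*

**(a) Two-cluster.** *The atoms form two groups, one of which may be empty. Distinct atoms have correlation $\mu_1$ within the first group, $\mu_2$ within the second, and $\mu$ across the groups, where $0\le\mu\le\mu_i<1$ for $i=1,2$.*

**(b) Planar.** *The rank is at most two, and every edge spans an angle of at most $90^\circ$.*

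**(c) Rectangular.** *The dictionary is $R\cup E\subset\mathbb R^3$, where*
$$R=\{v_{\sigma\tau}=(\sigma\alpha,\tau\beta,\gamma):\sigma,\tau=\pm1\},\qquad \alpha,\beta>0,\quad \gamma\ge1/\sqrt2,\quad \alpha^2+\beta^2+\gamma^2=1,$$
*and $E\subseteq\{e_1,-e_1\}$. If $E\ne\emptyset$, we require $\alpha\le1-2\beta^2$.*

**(d) Cuboctahedral.** *The dictionary consists of the twelve vectors $(e_i-e_j)/\sqrt2\in\mathbb R^4$ with $i\ne j$, or the nine of them with $x_1\ge0$, or the seven of them with $x_1\ge0\ge x_4$.*

The proof occupies Sections 3.2 to 3.6. We first show that rankability passes to certain subsets and projections. We then settle independent atoms and rank three, and reduce all other cases to these two.

### 3.2 Reduction to one column

An ordering of $D$ is *good for $b$* if $C_b$ is convex and, for every $k$, the set $S_k$ of its first $k$ atoms satisfies $f_b(S_k)=C_b(k)$. The vectors $b$ that have a good ordering form a closed set, because $f_b(S)$ is continuous in $b$ and there are finitely many orderings.

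**Lemma 1.** *The following are equivalent:*

1. *$D$ is rankable;*
2. *every $b\in\operatorname{cone}D$ has a good ordering;*
3. *every $b$ has a good ordering.*

*Moreover, an orthogonal sum of rankable dictionaries is rankable.*

*Proof.* (1)⇒(2). Taking $n=1$ gives an ordering with optimal prefixes. Suppose $d_k<\theta<d_{k+1}$, and take $B=[\,b,\ \sqrt\theta\,a\,]$ for an atom $a$. With budget $k$, the error $C_b(k-1)$ is attainable, whereas leaving the second column zero costs at least $C_b(k)+\theta>C_b(k-1)$. So one of the first $k$ positions of a ranking is in the second column. The first $k+1$ positions then give error at least $C_b(k)>C_b(k+1)+\theta$, which is not optimal.

(2)⇒(3). Let $y$ be the projection of $b$ on $\operatorname{cone}D$, and let $w=b-y$. Then $\langle w,y\rangle=0$, and $\langle w,a\rangle\le0$ for all atoms $a$. Hence $f_b(S)\ge\|w\|^2+f_y(S)$, with equality if $S\subset w^\perp$. Take a good ordering for $y$, and let $t$ be minimal with $C_y(t)=0$. Then $y$ is a combination of $S_t$ with all coefficients positive, so $S_t\subset w^\perp$. Thus $C_b=\|w\|^2+C_y$, and the same ordering is good for $b$.

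(3)⇒(1). Sort the gains of all columns in non-increasing order, preserving the order within each column. A feasible solution of (1) decreases the error by at most a sum of $q$ gains. The first $q$ positions collect the $q$ largest gains.

The same merging argument applies to an orthogonal sum, since the error is additive over the summands. ∎

A *flat* of $D$ is a set $D\cap L$, where $L$ is a subspace spanned by atoms. For $a\in S\subseteq D$, the *contraction* $S/a$ is the set of normalized non-zero projections of the atoms of $S$ on $a^\perp$. We call $b\in L$ *generic* if every subspace that is spanned by atoms and contains $b$ also contains $L$. The non-generic points lie in finitely many proper subspaces of $L$.

**Lemma 2.** *Let $D$ be rankable.*

*(i) Every flat $D\cap L$ is rankable. For generic $b\in\operatorname{cone}(D\cap L)$, the first $\dim L$ atoms of any good ordering of $D$ lie in $L$.*

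*(ii) Every contraction $D/a$ is rankable.*

*Proof.* (i) Let $t=\dim L$ and let $b$ be generic. By Carathéodory's theorem, $C_b(t)=0$. So the span of $S_t$ contains $b$, hence contains $L$, hence equals $L$. This gives a good ordering of $D\cap L$. Non-generic $b$ follow by closedness.

(ii) Let $b\in\operatorname{cone}(D/a)$. For large $M$, the vector $b+Ma$ lies in $\operatorname{cone}D$, its only optimal single atom is $a$, and
$$f_{b+Ma}(S)=f_b(S/a)\quad\text{for every } S\ni a.$$
A good ordering for $b+Ma$ therefore starts with $a$, and the front of $b$ in $D/a$ is $k\mapsto C_{b+Ma}(k+1)$. Listing the atoms of $D/a$ in order of first appearance gives a good ordering. ∎

### 3.3 Edges and cells

In a dictionary of rank three, a *cell* is a set of three independent atoms, pairwise joined by edges, such that no edge meets the interior of their cone.

**Lemma 3.** *Let $D$ be rankable.*

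*(i) If $uv$ is an edge, then $\langle u,v\rangle\ge0$, and*
$$\langle w-u,\,w-v\rangle\ge0\quad\text{for every atom } w. \tag{2}$$

*(ii) If the edges $uv$ and $u'v'$ cross, then $u+v=u'+v'$. The four atoms form a set $R$ as in Theorem 1(c), with these edges as diagonals.*

*(iii) If $D$ has rank three, every cell is rankable.*

*Proof.* (i) For non-zero $b\in\operatorname{cone}D$, a good ordering starts with an atom maximizing $\langle b,\cdot\rangle$. For generic $b\in\operatorname{cone}(u,v)$, this atom lies in $\operatorname{span}(u,v)$ by Lemma 2, so it is $u$ or $v$. Let $b$ tend to $u+v$, and write $\rho=\langle u,v\rangle$. We obtain $\langle w,u+v\rangle\le1+\rho$ for all atoms $w$, which is (2). The front of $u+v$ starts with $2(1+\rho)$, $1-\rho^2$, $0$. Its convexity gives $\rho\ge0$.

(ii) Write $su+tv=s'u'+t'v'$ with positive coefficients. The inner product with $u+v$ gives $s+t\le s'+t'$ by (2), and the reverse inequality holds by symmetry. So (2) is tight for $w=u'$ and $w=v'$, which gives $\langle u'+v',u+v\rangle=\|u+v\|^2$. By symmetry this also equals $\|u'+v'\|^2$. Hence $u+v=u'+v'$.

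The vectors $u-v$ and $u'-v'$ are independent, have equal length, and are orthogonal to $u+v$. Take $e_1,e_2,e_3$ along their sum, their difference, and $u+v$. The four atoms then have the stated coordinates, and $2\gamma^2-1=\rho\ge0$.

(iii) Let $b$ be interior to the cone of a cell $\Delta$, and let a good ordering of $D$ start with $u,v$. Let $y$ be the point of $\operatorname{cone}(u,v)$ nearest to $b$. The cone of any two atoms misses the interior of $\operatorname{cone}\Delta$, because every arc between atoms is a union of edges and every atom lies on an edge. The boundary of $\operatorname{cone}\Delta$ is covered by cones of pairs. Hence $y$ is a boundary point nearest to $b$.

It follows that $y$ is the orthogonal projection of $b$ on the plane of a side $ww'$ of $\Delta$, and lies in the relative interior of $\operatorname{cone}(w,w')$. Since $ww'$ is an edge, $y$ is not a multiple of an atom, so it is also relatively interior to $\operatorname{cone}(u,v)$. This cone does not enter the cell, so $\operatorname{span}(u,v)=\operatorname{span}(w,w')$.

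On that plane $\langle b,\cdot\rangle=\langle y,\cdot\rangle$, so $u\in\{w,w'\}$. List $u$, then the other end of this side, then the third atom of $\Delta$. This ordering attains $C_b$ at every level, so it is good. Boundary points $b$ follow by closedness. ∎

### 3.4 Linearly independent atoms

On $[0,1)$, let $\varphi(t)=t/\sqrt{1-t^2}$, which is increasing, and $\psi(t)=\sqrt{(1-t)/(1+t)}$, which is decreasing. The images of two atoms $u,w$ in $D/a$ have correlation

$$\frac{\langle u,w\rangle-\langle a,u\rangle\langle a,w\rangle}{\sqrt{(1-\langle a,u\rangle^2)(1-\langle a,w\rangle^2)}}. \tag{3}$$

This equals $\psi(s)\varphi(t)$ when $\langle a,u\rangle=s$ and $\langle a,w\rangle=\langle u,w\rangle=t$.

Two-cluster dictionaries are linearly independent, since their Gram matrix is a positive diagonal matrix plus a positive semidefinite one.

**Proposition 1.** *A linearly independent dictionary is rankable if and only if it is an orthogonal sum of two-cluster dictionaries. In that case, all distinct atoms $a,u,w$ satisfy*
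$$\langle u,w\rangle\ge\min(\langle a,u\rangle,\langle a,w\rangle)\ge0. \tag{4}$$

*Proof. Necessity.* Every pair is an edge, so all correlations are nonnegative. Every subset is a flat, so all subsets and their contractions are rankable.

Take atoms $1,2,3$ with correlations $\rho_{ij}$, and a vector $b$ having inner products $1+\varepsilon,1,1$ with them. At $\varepsilon=0$, the pair $\{i,j\}$ decreases the error by $2/(1+\rho_{ij})$. Suppose $\rho_{23}$ is strictly the smallest correlation. Then, for small $\varepsilon>0$, the only best atom of the triple is $1$ and its only best pair is $\{2,3\}$, a contradiction. This proves (4), in $D$ and in all its iterated contractions.

Call four atoms *forbidden* if
$$\rho_{12}=s\ >\ \rho_{13}=\rho_{23}=t\ >\ \rho_{14}=\rho_{24}=\rho_{34}=\mu\ >\ 0.$$
Contracting atom 1 gives the correlations $\psi(s)\varphi(t)$, $\psi(s)\varphi(\mu)$ and $\psi(t)\varphi(\mu)$. The second is strictly the smallest, contrary to (4). So an independent rankable dictionary has no forbidden quadruple.

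By (4), for every $t$, the relation "equal, or correlated by more than $t$" is an equivalence relation. Taking $t=0$ splits $D$ into orthogonal summands whose correlations are all positive. Consider a summand with at least two atoms, and let $\mu>0$ be its smallest correlation. Taking $t=\mu$ splits it into at least two classes, with correlation exactly $\mu$ between classes.

Within a class, all correlations are equal. Otherwise some triple in the class has unequal correlations, and by (4) it forms a forbidden quadruple with any atom of another class.

Suppose three different classes contain the atoms $\{1,2\}$, $\{3,4\}$ and $\{5\}$, with $\rho_{12}=s$ and $\rho_{34}=t$. After contracting atom 1, the correlations satisfy
$$\rho'_{34}=\frac{t-\mu^2}{1-\mu^2}\ >\ \rho'_{35}=\rho'_{45}=\psi(\mu)\varphi(\mu)\ >\ \rho'_{23}=\rho'_{24}=\rho'_{25}=\psi(s)\varphi(\mu)\ >\ 0.$$
This is forbidden. So either there are exactly two classes, or at most one class is not a singleton. In the second case, the singletons together form a group with internal correlation $\mu$. In both cases the summand is two-cluster.

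*Sufficiency.* By Lemma 1, it is enough to treat a two-cluster dictionary $D$. It satisfies (4). Contracting an atom of the first group gives the parameters
$$\mu'=\psi(\mu_1)\varphi(\mu),\qquad \mu_1'=\psi(\mu_1)\varphi(\mu_1)\ge\mu',\qquad \mu_2'=\frac{\mu_2-\mu^2}{1-\mu^2}\ge\psi(\mu)\varphi(\mu)\ge\mu'.$$
So contractions are again two-cluster, and we use induction on $|D|$.

Let $b$ be arbitrary, write $\ell_u=\langle u,b\rangle$, and let $a$ be any atom maximizing $\ell_a$. If $\ell_a\le0$, every ordering is good. Assume $\ell_a>0$.

Suppose that the projection of $b$ on some $\operatorname{cone}S$ is $y=\sum_{w\in T}x_ww$, with all $x_w>0$, $T\neq\emptyset$ and $a\notin T$. Let $u\in T$ be most correlated with $a$. By (4), $\langle u,w\rangle\ge\langle a,w\rangle$ for all $w\in T$, strictly for $w=u$. This has two consequences.

- Replacing $u$ by $a$, with the same coefficient, does not increase the error $\|b\|^2-2\sum x_w\ell_w+\sum x_wx_{w'}\langle w,w'\rangle$. Hence, for every $k\ge1$, some optimal set contains $a$.
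- We have $\langle a,b-y\rangle>\langle u,b-y\rangle=0$, so $a\notin S$. Hence, whenever $a\in S$, the coefficient of $a$ is positive and its sign constraint can be dropped. This gives $f_b(S)=f_{b'}(S/a)$, where $b'=b-\ell_aa$.

Therefore $a$, followed by a good ordering of $D/a$ for $b'$, has optimal prefixes. It remains to compare the first two gains. The first is $\ell_a^2$. If $\rho=\langle a,u\rangle$, the image of $u$ has inner product
$$(\ell_u-\rho\ell_a)/\sqrt{1-\rho^2}\le\psi(\rho)\ell_a\le\ell_a$$
with $b'$. So the second gain is at most the first. ∎

### 3.5 Dictionaries of rank at most three

We first record the contraction of a rectangle at $v=v_{++}$. Let $s_1,s_2,s_3$ be the images of
$$v_{-+}=v-2\alpha e_1,\qquad v_{+-}=v-2\beta e_2,\qquad v_{--}=2\gamma e_3-v.$$
They are the normalized projections of $-e_1,-e_2,e_3$ on $v^\perp$. Thus $s_3$ is inside the arc $s_1s_2$, and

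$$\langle s_1,s_2\rangle=-\varphi(\alpha)\varphi(\beta),\qquad\langle s_1,s_3\rangle=\varphi(\alpha)\varphi(\gamma),\qquad\langle s_2,s_3\rangle=\varphi(\beta)\varphi(\gamma). \tag{5}$$

**Proposition 2.** *Dictionaries of types (b), (c) and (d) are rankable.*

*Proof.* By Lemma 1, it suffices to treat $b\in\operatorname{cone}D$.

*Type (b).* The vector $b$ is a nonnegative multiple of an atom, or lies in the cone of an edge. In the second case, list the nearer endpoint and then the other one. The nearer endpoint is within $45^\circ$ of $b$, so $C_b(1)\le C_b(0)/2$ and $C_b(2)=0$.

*The rectangle $R$.* By symmetry, assume $b_1,b_2\ge0$. Then $v=v_{++}$ is a best atom. The map $x\mapsto(|x_1|,|x_2|,x_3)$ does not increase the distance to $b$, and sends the cone of any pair into the cone of a pair containing $v$. So some best pair contains $v$.

The vector $b$ lies in $\operatorname{cone}(v,v_{+-},v_{-+})$. It also lies in $K=\operatorname{cone}(v,v_{--},u)$ for some $u\in\{v_{+-},v_{-+}\}$. So every pair containing $v$ extends to a triple with zero error.

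For convexity, note that $b$ is a nonnegative combination of $e_3$, $(\alpha,0,\gamma)$, $(0,\beta,\gamma)$ and $v$. All four are within $45^\circ$ of $v$, so $C_b(1)\le C_b(0)/2$. By (5), the two facets of $K$ along $v$ form an acute dihedral angle. The distance from $b$ to the boundary of $K$ is therefore at most $1/\sqrt2$ times its distance to $\mathbb Rv$, so $C_b(2)\le C_b(1)/2$. Since $C_b(3)=0$, the front is convex.

*The remaining cases.* Suppose $b$ is interior to the cone of a rankable subset $\Phi\subseteq D$ of rank three, and that

- some atom of $\Phi$ maximizes $\langle b,\cdot\rangle$ over $D$, and
- the cone of any pair not contained in $\Phi$ misses the interior of $\operatorname{cone}\Phi$.

The boundary of $\operatorname{cone}\Phi$ is covered by cones of pairs from $\Phi$. So $b$ has the same front in $\Phi$ and in $D$, and a good ordering of $\Phi$ extends to $D$. It suffices to find such a $\Phi$ for a dense set of $b$.

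In type (c), $\operatorname{cone}D$ is the union of $\operatorname{cone}R$ and the cones of the triples $\{\sigma e_1,v_{\sigma+},v_{\sigma-}\}$ with $\sigma e_1\in E$. These triples have correlations $\alpha,\alpha,1-2\beta^2$, so they are two-cluster. A pair involving $\pm e_1$ lies in one of the planes $\gamma x_2=\pm\beta x_3$, which bound $\operatorname{cone}D$. This gives the second condition. The first is clear in the cone of a triple, where $\sigma b_1\ge0$. In $\operatorname{cone}R$ it follows from
$$\max_{v\in R}\langle b,v\rangle\ge\alpha|b_1|+\gamma b_3\ge(\alpha+\gamma^2/\alpha)|b_1|\ge|b_1|.$$

In type (d), let $b$ have no zero coordinate, and put $\Phi=\{(e_i-e_j)/\sqrt2: b_i>0>b_j\}\subseteq D$. This is a triple with all correlations $1/2$, or a rectangle with $\alpha=\beta=1/2$. It contains a best atom. The interior of its cone consists of the vectors with coordinate sum zero and the sign pattern of $b$. If the cone of two atoms contains such a vector, the two atoms have disjoint supports and both lie in $\Phi$. ∎

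We now prove the converse in rank three, first when two edges cross.

**Lemma 4.** *A rankable dictionary of rank three with two crossing edges is of type (c) or (d).*

*Proof.* By Lemma 3(ii), $D$ contains a rectangle $R$ whose diagonals are edges. Inequality (2) for a diagonal gives $y_3\le\gamma$ for every atom $y$. Put
$$Z=R\cup(-R)\cup\{\pm e_1,\pm e_2,-e_3\}.$$
For each vertex $v_{\sigma\tau}$, the set $Z$ is covered by three planes through that vertex:

$$\gamma x_1=\sigma\alpha x_3,\qquad\gamma x_2=\tau\beta x_3,\qquad\sigma\beta x_1=\tau\alpha x_2. \tag{6}$$

So if a point of $Z$ is inside the arc from $v_{\sigma\tau}$ to $y$, then $y$ satisfies one of the equations (6).

*Step 1: $D\subseteq Z$.* Suppose not, and choose $y\in D\setminus Z$ with $y_3$ maximal.

Assume first that $y_3\ge-\gamma$. Since $y\notin\pm R$, we have $|y_1|>\alpha$ or $|y_2|>\beta$. By symmetry, let $y_1>\alpha$. Fix $\tau$, and let $v=(-\alpha,\tau\beta,\gamma)$ and $w=(\alpha,\tau\beta,\gamma)$. Then $\langle w-y,w-v\rangle=2\alpha(\alpha-y_1)<0$, so $yv$ is not an edge.

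Hence there is an atom $sy+tv$ with $s,t>0$, and the strict triangle inequality gives $|s-t|<1<s+t$. Since $\gamma\ge|y_3|$, its third coordinate $sy_3+t\gamma$ exceeds $y_3$. This atom therefore lies in $Z$, so $y$ satisfies an equation (6) with $\sigma=-1$.

The first equation is impossible, because $y_1>\alpha$ and $|y_3|\le\gamma$. So, for each of $\tau=\pm1$, the second or the third holds. If the second holds both times, then $y=e_1$. If the third holds both times, then $y_1=0$. Otherwise $y\in R$. Each case is a contradiction.

Assume now that $y_3<-\gamma$. By the choice of $y$, every atom outside $Z$ has correlation less than $-\gamma^2+(1-\gamma^2)\le0$ with every vertex. By Lemma 3(i), the first atom after a vertex on the arc to $y$ lies in $Z$. So $y$ satisfies an equation (6) for every $\sigma,\tau$.

By symmetry, let $y_1,y_2\ge0$. For $\sigma=\tau=1$, only the third equation is possible, so $y=(s\alpha,s\beta,y_3)$ with $0\le s<1$. For $\sigma=1$, $\tau=-1$, again only the third is possible, so $s=0$. Then $y=-e_3\in Z$, a contradiction.

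*Step 2: which points of $Z$ occur.* Write $w_{\sigma\tau}=(\sigma\alpha,\tau\beta,-\gamma)$. We prove three facts, which hold for all choices of signs by symmetry.

First, $w_{++}\in D$ implies $e_1,e_2\in D$. Indeed, $\langle w_{++},v_{-+}\rangle=2\beta^2-1<0$, so an atom is inside the arc between them. The only candidate in $Z$ is $e_2$. The argument for $e_1$ is the same.

Second, $-e_3\notin D$. Otherwise the obtuse arcs from $v_{++}$ and $v_{+-}$ to $-e_3$ force $w_{++},w_{+-}\in D$, and hence $e_1\in D$. The edge from $e_1$ to $-e_3$ then crosses the edge $w_{++}w_{+-}$. Lemma 3(ii) gives $2\gamma=1$, which is false.

Third, $e_1,e_2\in D$ implies $w_{++}\in D$ and $\alpha=\beta=1/2$. In the rankable dictionary $D/v_{++}$, the images of $e_1,e_2$ are $-s_1,-s_2$. Their correlation is negative by (5), so an atom is inside the arc between them. By (6), all images lie on the lines of $s_1,s_2,s_3$, so this atom is $-s_3$. Its only possible preimage is $w_{++}$. The edges $e_1e_2$ and $v_{++}w_{++}$ now cross, and Lemma 3(ii) gives $2\alpha=2\beta=1$.

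*Step 3: conclusion.* Let $E=D\cap\{\pm e_1,\pm e_2\}$. Suppose $E$ contains no orthogonal pair. Then $D=R\cup E$, and we may take $E\subseteq\{\pm e_1\}$. If $\sigma e_1\in E$, then $\{\sigma e_1,v_{\sigma+},v_{\sigma-}\}$ is a cell. Lemma 3(iii) and (4) give $\alpha\le1-2\beta^2$. This is type (c).

Otherwise $\alpha=\beta=1/2$, and $w_{\sigma\tau}\in D$ exactly when $\sigma e_1,\tau e_2\in E$. So $D$ is determined up to isometry by $|E|\in\{2,3,4\}$, and has 7, 9 or 12 atoms. The three dictionaries of type (d) have these sizes, are rankable, and have crossing edges, since $(e_1-e_3)+(e_2-e_4)=(e_1-e_4)+(e_2-e_3)$. They are therefore the three dictionaries just found. ∎

**Lemma 5.** *Let $D$ be rankable, of rank three, with no crossing edges.*

*(i) If an atom is inside an arc between two atoms, and $\Lambda$ is the plane of this arc, then every atom outside $\Lambda$ is orthogonal to $\Lambda$.*

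*(ii) If no atom is inside such an arc, and no two atoms are opposite, then $|D|=3$.*

*Proof.* Three independent atoms whose cone contains no other atom form a cell. Indeed, an edge meeting the interior contains at most one of the three atoms, so it would cross a side.

(i) Choose edges $aa_1$ and $aa_2$ in $\Lambda$, with $a$ inside the arc $a_1a_2$. Their angles sum to less than $180^\circ$, so we may assume $\langle a,a_1\rangle>0$.

Let $y$ be an atom outside $\Lambda$. Among the atoms $z\in\operatorname{cone}(a_1,a_2,y)\setminus\Lambda$, choose one for which $\operatorname{cone}(a_1,a_2,z)$ is minimal under inclusion. Then $\{z,a,a_1\}$ and $\{z,a,a_2\}$ are cells, and so they are rankable.

After contracting $a$, the image of $z$ has nonnegative correlation with the images of both $a_1$ and $a_2$. These two images are opposite, so both correlations vanish. By (3), $\langle z,a_1\rangle=\langle z,a\rangle\langle a,a_1\rangle$. This contradicts (4) unless $\langle z,a\rangle=0$. Hence $z$ is the unit normal to $\Lambda$ on the side of $y$.

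Suppose $y\ne z$. The first edge on the arc from $a$ to $y$ cannot enter either cell, so it is $az$. Thus $y=sz-ta$ with $s,t>0$. This reasoning applies to every atom on this side of $\Lambda$, so all of them lie in $\operatorname{span}(z,a)$. But $\langle y,a_1\rangle<0$, so an atom is inside the arc $ya_1$. It is on the same side of $\Lambda$ and outside $\operatorname{span}(z,a)$, a contradiction.

(ii) All pairs are edges, so all correlations are nonnegative. The edges draw a complete graph on the sphere without crossings, so $|D|\le4$. Suppose $|D|=4$, and consider the linear dependence among the atoms. Its coefficients take both signs, because correlations are nonnegative. None is zero, because no atom is inside an arc. They do not split two against two, because no edges cross.

So one atom $a$ is a positive combination of the other three. Then $D/a$ consists of three atoms that positively span a plane. Two of them form an obtuse edge, contrary to Lemma 3(i). ∎

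We will use the following observation in every rank. If no atom is inside an arc between atoms and $\pm a\in D$, then every other atom is joined by an edge to both $a$ and $-a$, and so is orthogonal to $a$. Together with Lemmas 4 and 5, this gives the following.

**Proposition 3.** *A rankable dictionary of rank three is linearly independent, or an orthogonal sum of dictionaries of ranks two and one, or of type (c) or (d).*

### 3.6 Dictionaries of arbitrary rank

*Proof of Theorem 1.* Sufficiency follows from Lemma 1 and Propositions 1 and 2.

For necessity, note that orthogonal summands are flats. We may therefore assume that $D$ is rankable and is not an orthogonal sum of smaller dictionaries. If its rank is at most two, it is of type (b) by Lemma 3(i). Assume that its rank is at least three.

*Case 1: two edges cross.* Let $R$ be the resulting rectangle and $L$ its span. Suppose there is an atom $z\notin L$, and let $D'=D\cap(L+\mathbb Rz)$. For a vertex $v$ of $R$, the dictionary $D'/v$ is rankable of rank three. The plane $\Lambda=L\cap v^\perp$ contains three pairwise independent atoms $s_1,s_2,s_3$ of $D'/v$, with $s_3$ inside the arc $s_1s_2$. By (5), and since $\gamma>\alpha,\beta$, the outer pair $s_1,s_2$ has strictly the smallest absolute correlation of the three pairs.

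No such triple exists in types (c) and (d).

- In type (d), three coplanar, pairwise independent atoms have all absolute correlations equal to $1/2$.
- In type (c), such a triple is $\sigma e_1,\ v_{\sigma\tau},\ v_{-\sigma,\tau}$, with $v_{\sigma\tau}$ in the middle. The atom $\sigma e_1$ has absolute correlation $\alpha$ with both others.

By Proposition 3, $D'/v$ is an orthogonal sum of ranks two and one. Its summand of rank two spans $\Lambda$, since any other plane contains at most two pairwise independent atoms. Hence $z$ is orthogonal to $L\cap v^\perp$.

Applying this to two vertices gives $z\perp L$. As this holds for every atom outside $L$, the dictionary splits, a contradiction. So $D\subset L$, and Lemma 4 applies.

*Case 2: no edges cross.* Suppose an atom is inside an arc between atoms, with plane $\Lambda$. Lemma 5(i), applied to the flats of rank three containing this arc, shows that $D\cap\Lambda$ is an orthogonal summand. This is excluded. By the observation before Proposition 3, there are no opposite atoms either. So every flat of rank at most three is independent, by Lemma 5(ii).

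Suppose $D$ is dependent, and take a dependent flat $D'$ of minimal rank $d$. Then $d\ge4$, and any $d$ atoms of $D'$ are independent. Contract any $d-3$ of them in turn. The result is rankable of rank three, and has $|D'|-d+3\ge4$ atoms, any three of which are independent. By Proposition 3, it is a rectangle $R$.

Thus $|D'|=d+1$, and $D'$ has one linear dependence up to scale, with no zero coefficient. The dependence of a rectangle has two coefficients of each sign. So any four of these $d+1\ge5$ coefficients include two of each sign. This is impossible, because three of them have the same sign.

Hence $D$ is independent, and Proposition 1 applies. ∎

### 3.7 Consequences

A nonnegative matrix $A$ has no negative correlations. It is therefore rankable exactly when its atoms form an orthogonal sum of two-cluster dictionaries, planar dictionaries and rectangles $R$.

The theorem also covers ordinary sparse least squares.

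**Corollary 1.** *Remove the constraint $X\ge0$ from (1) and from Definition 1. Then $D$ is rankable if and only if $D\cup(-D)$ is an orthogonal sum of dictionaries of type (b) and twelve-atom dictionaries of type (d).*

*Proof.* The unconstrained fronts of $D$ are the nonnegative fronts of $D\cup(-D)$. A ranking for $D\cup(-D)$ gives one for $D$, by order of first appearance.

Conversely, let $D$ be rankable without the sign constraint. The first paragraph of the proof of Lemma 1 gives optimal prefixes and a convex front for every $b$. While the error strictly decreases, the least squares coefficients on each prefix are unique and non-zero. None changes sign from prefix $k$ to prefix $k+1$. Otherwise the segment between the two solutions would contain a $k$-sparse vector with error below $C_b(k)$. Attaching these signs to the atoms, and listing the remaining ones last, gives a good ordering of $D\cup(-D)$.

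Finally, the summands of a symmetric dictionary are symmetric, and the only symmetric dictionaries in Theorem 1 are of the two stated kinds. ∎

So, without nonnegativity, an indecomposable rankable dictionary has rank at most three. With nonnegativity, its rank is arbitrary.

**Computational cost.** For a two-cluster dictionary, the proof of Proposition 1 allows arbitrary tie-breaking. Each contraction changes the numbers $\ell_u$ by one increasing affine map per group. After sorting $A^\top b$, each step therefore takes $O(1)$ operations. The whole ranking, which gives an optimal support for every $q$, costs $O(mrn+rn\log(rn))$ arithmetic operations.

**Remark 1 (Nearby dictionaries).** Let $P=A^\top A$, and suppose $P'\preceq P\preceq\kappa P'$, where $P'=A'^\top A'$ and $A'$ is rankable with full column rank. Let $\hat X=P^{-1}A^\top B$. The objective of (1) is a nonnegative constant plus $\|A(X-\hat X)\|_F^2$. So the ranking for $A'$ and the data $A'\hat X$ is within a factor $\kappa$ of the optimal error, for every $B$ and $q$.

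For example, the well-conditioned synthetic dictionaries of Nadisic et al. (2022) have independent entries, uniform on $[0,1]$. For fixed $r$ and $m\to\infty$, their normalized Gram matrix tends almost surely to the one with all correlations $3/4$. Hence $\kappa\to1$, although the coherence stays high.

## 4 Exactness of the existing algorithms

In this section, $A$ has full column rank and unit columns. We write $P=A^\top A$ and $\ell=A^\top b$, and $e$ is the vector of ones. An algorithm is *exact on $A$* if it solves (1) for all $n$, $B$ and $q$.

The vector $\ell$ can be chosen freely. We may *discard* any atoms by making their entries of $\ell$ sufficiently negative. By the optimality conditions, they then appear in no NNLS solution, at no point of the homotopy path, and at no step of NNOMP.

### 4.1 Which algorithm is exact on which dictionaries?

**Theorem 2 (Exactness for all data).**

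*(i) ARBO+S is exact on $A$ if and only if all Pareto fronts of $A$ are convex.*

*(ii) Each of OG+S and H+S is exact on $A$ if and only if $P=(1-\mu)I+\mu ee^\top$ for some $\mu\in[0,1)$.*

*(iii) OGg is exact on $A$ if and only if $P=I$.*

*Proof.* (i) With convex fronts, every selected move consists of gains equal to the largest remaining gain. So the selection step collects the $q$ largest gains.

Suppose $C_b$ is not convex. Then it touches its lower convex envelope at some $k$ and $k'\ge k+2$, and nowhere in between. Let $-s$ be the slope of the envelope there, and choose $\theta$ with
$$s<\theta<C_b(k'-1)-C_b(k').$$
Take $B=[\,b,\ \sqrt\theta\,a\,]$ for an atom $a$, and $q=k'$.

A move of the first column from level $k$ has ratio at most $s$. So a move from a level at most $k$ to a level above $k$ is worse than stopping at $k$, or worse than serving the second column. The second column is therefore served before the first passes level $k$. The final error is at least $C_b(k'-1)>C_b(k')+\theta$, which is not optimal.

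(ii) *Necessity.* Exactness for $n=1$ forces the generated fronts to be exact. By (i), they are convex. Discard all but two atoms and take $\ell=(1,1)$ on them. Convexity gives $2/(1+P_{12})\le2$, so all correlations are nonnegative.

Suppose the correlations are not all equal. Then $P_{12}^2<P_{13}^2$ after relabelling. Discard all atoms except $1,2,3$. Take $b=Ma_1+b'$, where $b'\perp a_1$ has inner products $\ell'_2,\ell'_3$ with the images of $a_2,a_3$ in $D/a_1$. Let $\ell_2',\ell_3'$ be distinct and close to 1, and let $M$ be large. The least squares solutions on $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$ are then positive. The only optimal pair is $\{1,j\}$ with the larger $\ell'_j$. Both generators select atom 1 first.

NNOMP next compares the numbers $\ell'_j\sqrt{1-P_{1j}^2}$. So it selects 2, then 3, and stops. It misses the optimal pair if $\ell'_3>\ell'_2$.

On the homotopy path with support $\{1\}$, the residual is $b'+\lambda a_1$. Atom $j$ would enter at $\lambda=\ell'_j/\psi(P_{1j})$, so atom 3 enters first. Its coefficient then increases until atom 2 enters. The solution on $\{1,2,3\}$ is affine in $\lambda$, nonnegative at that breakpoint and positive at $\lambda=0$, so the support does not change again. The path misses the optimal pair if $\ell'_2>\ell'_3$.

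*Sufficiency.* By the proof of Proposition 1, sorting the atoms by decreasing $\ell_j$ gives a good ordering. An unused atom has residual correlation $\ell_j-\mu e^\top x$, so NNOMP follows this ordering. No coefficient vanishes while the error decreases, because the prefixes are optimal.

On the homotopy path, $x_j=\max(\ell_j-\theta,0)/(1-\mu)$, where $\theta=\lambda+\mu e^\top x$ is continuous in $\lambda$. So the path visits every prefix up to the support of the NNLS solution. Both generators thus give the exact fronts, which are convex, and (i) applies.

(iii) For $n=2$, OGg is NNOMP on the orthogonal sum of two copies of $D$. The NNOMP example above shows that exactness for $q=2$ forces $P_{12}^2=P_{13}^2$ for any three atoms of this sum. Taking atom 3 in the other copy gives $P_{12}=0$. Conversely, if $P=I$, OGg selects the largest positive entries of $A^\top B$, which is optimal. ∎

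For $r\ge3$, the three classes are strictly increasing: OGg is exact on orthogonal dictionaries, OG+S and H+S on those with equal nonnegative correlations, and forward selection on all sums of two-cluster dictionaries.

### 4.2 The selection step has no simple list

**Theorem 3 (Hardness of recognizing exactness).** *Deciding whether ARBO+S is exact on a dictionary is coNP-hard. This holds even if the dictionary is given as a nonnegative integer matrix with full column rank and columns of equal norm.*

We first relate convexity to sign vectors. Let $W\neq0$ be a symmetric $r\times r$ matrix of nonnegative integers with zero diagonal, and let $\omega$ be its largest row sum. Let $P=I+\varepsilon W$ with $0<\varepsilon<1/(4r\omega^2)$, and put $\eta=\varepsilon\omega$. Below, $\sigma$ and $\tau$ range over $\{0,\pm1\}^r$.

**Lemma 6.** *(i) Suppose that every $\sigma$ with $e^\top\sigma=2$ has an index $j$ with $\sigma_j=1$ and $(W\sigma)_j>0$. Then all fronts are convex.*

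*(ii) Suppose that some $\sigma$ with $e^\top\sigma=2$ satisfies $\sigma^\top W\sigma<\tau^\top W\tau$ for all $\tau$ with the same support and $e^\top\tau=0$. Then some front is not convex.*

*Proof.* (i) Suppose $d_{k+1}>d_k$. A zero gain implies the optimality conditions of the full NNLS problem, and hence that all later gains vanish. So $d_1,\dots,d_{k+1}$ are positive. Optimal vectors $x$ and $y$ at levels $k-1$ and $k+1$ therefore have supports $S$ and $T$ of exactly these sizes.

Put $z=y-x$ and $\sigma=\mathbf 1_T-\mathbf 1_S$, and scale $b$ so that $\|z\|_\infty=1$. Then $|(Pz)_i-z_i|\le\eta$ for all $i$. Also, $\ell=Px$ on $S$ and $\ell=Py$ on $T$. We claim that $\|z-\sigma\|_\infty\le4\eta$.

- For $i\in S\cap T$, we have $(Pz)_i=0$, so $|z_i|\le\eta$.
- For $j\in T\setminus S$, adding $z_je_j$ to $x$ changes the error by $z_j^2-2z_j(Pz)_j\le-z_j^2+2\eta$. Removing it from $y$ changes the error by $z_j^2$. Hence $d_k<d_{k+1}\le z_j^2\le d_k+2\eta$.
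- For $i\in S\setminus T$ and $j\in T\setminus S$, adding $z_ie_i+z_je_j$ to $x$ changes the error by at most $z_i^2-z_j^2+2\eta$. Subtracting it from $y$ changes the error by at most $z_j^2-z_i^2+2\eta$. Both moves preserve nonnegativity and sparsity, so $|z_i^2-z_j^2|\le2\eta$.

On the symmetric difference of $S$ and $T$, the values $z_i^2$ thus differ by at most $4\eta$, and the largest is 1. This proves the claim.

Take $j$ as in the hypothesis. Then $(Wz)_j\ge1-4\eta\omega>0$. The vectors $x+z_je_j$ and $y-z_je_j$ are nonnegative and $k$-sparse. Their errors sum to
$$C_b(k-1)+C_b(k+1)-2\varepsilon z_j(Wz)_j.$$
Hence $d_k>d_{k+1}$, a contradiction.

(ii) Let $J$ be the support of $\sigma$, with $|J|=2k$. Discard the other atoms, and put $\ell=\mathbf 1_J+\frac\varepsilon2W\mathbf 1_J$ on $J$. For $U\subseteq J$ and $\tau=\mathbf 1_U-\mathbf 1_{J\setminus U}$, define the integer
$$c(U)=\mathbf 1_U^\top W\mathbf 1_{J\setminus U}=\tfrac14\big(\mathbf 1_J^\top W\mathbf 1_J-\tau^\top W\tau\big).$$
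The vector $\mathbf 1_U$ decreases the error by $|U|+\varepsilon c(U)$. Its residual correlations on $U$ are at most $\eta$ in absolute value, and $P\succeq I/2$. So optimizing on $U$ gains at most $2r\eta^2<\varepsilon$ more.

The negative and positive parts of $\sigma$ have sizes $k-1$ and $k+1$. They share a value of $c$, which exceeds that of every $k$-subset of $J$ by at least 1. Hence $C_b(k-1)+C_b(k+1)<2C_b(k)$. ∎

*Proof of Theorem 3.* We reduce from Subset Sum, which is NP-complete (Karp 1972). Given positive integers $w_1,\dots,w_N$ and $t\le\sum_iw_i$, it asks whether $w(H):=\sum_{i\in H}w_i=t$ for some set $H$. We may assume that all these numbers are even. Put $K=1+\sum_iw_i$ and $L=2K$.

The indices of $W$ are a center $0$, three leaves $l_1,l_2,l_3$, and two indices $u_i,u_i'$ for each $i$. Let $W=3L(ee^\top-I)+W'$, where $W'$ is symmetric and its only non-zero entries are

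$$W'_{0u_i}=W'_{u_iu_i'}=2L,\qquad W'_{l_1u_i}=w_i,\qquad W'_{l_2u_i}=-w_i,$$
$$W'_{0l_1}=3L+t+1,\qquad W'_{0l_2}=3L-t+1,\qquad W'_{0l_3}=3L+1.$$

If $e^\top\sigma=2$ and $\sigma_j=1$, then $(W\sigma)_j=3L+(W'\sigma)_j$.

For a set $H$, let $\sigma^H$ equal $1$ on the leaves and on the $u_i$ with $i\in H$. Let it equal $-1$ on the center and on the $u_i'$ with $i\in H$, and $0$ elsewhere. At the three leaves, $W\sigma^H$ takes the values

$$w(H)-t-1,\qquad t-w(H)-1,\qquad-1. \tag{7}$$

*Suppose some front is not convex.* By Lemma 6(i), some $\sigma$ with $e^\top\sigma=2$ has $(W\sigma)_j\le0$ whenever $\sigma_j=1$. Then no $u_i'$ is positive. A positive $u_i$ requires $\sigma_0=\sigma_{u_i'}=-1$, and a positive leaf requires $\sigma_0=-1$. At least two entries are positive, so $\sigma_0=-1$.

Each pair $u_i,u_i'$ contributes at most 0 to the sum $e^\top\sigma=2$. So all three leaves are positive and each pair contributes exactly 0. Thus $\sigma=\sigma^H$ for some $H$. By (7) and parity, $w(H)=t$.

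*Suppose $w(H)=t$.* We check Lemma 6(ii) for $\sigma=\sigma^H$. For $\tau$ with the same support and sum zero,
$$\tau^\top W\tau-\sigma^\top W\sigma=-12L+\tau^\top W'\tau-\sigma^\top W'\sigma.$$
The pairs $0l_j$, together with $0u_i$ and $u_iu_i'$ for $i\in H$, form a spanning tree of the support. The vector $\sigma$ has opposite signs on each of these pairs. Each pair on which $\tau$ has equal signs adds at least $8L$ to the difference. The entries $\pm w_i$ add at least $-4K$ in total. If there are two or more such pairs, the difference is at least $4L-4K>0$.

Otherwise there is exactly one such pair, since $\tau\neq\pm\sigma$. Up to a global sign, $\tau$ then arises from $\sigma$ by flipping one $u_i'$, one pair $u_i,u_i'$, or one leaf. Only the last gives sum zero. Flipping a leaf $l$ changes the quadratic form by $-4(W\sigma)_l=4>0$, by (7). So some front is not convex.

By Theorem 2(i), ARBO+S is exact if and only if the Subset Sum instance has no solution.

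It remains to build the dictionary. Let $1/\varepsilon=4r\omega^2+1$. Then $\varepsilon^{-1}I+W$ equals $\sum_{i<j}W_{ij}(e_i+e_j)(e_i+e_j)^\top$ plus a positive integer diagonal matrix. Its binary expansion writes each coefficient as a sum of polynomially many squares of integers. One row per square gives a nonnegative integer matrix with Gram matrix $\varepsilon^{-1}P$. ∎

The reduction uses numbers written in binary, so it does not establish hardness in the strong sense.

## 5 Conclusion

We determined all dictionaries for which the optimal supports of matrix-wise sparse NNLS can be obtained by ranking the entries. Apart from planar dictionaries and a short list in rank three, the building blocks are the two-cluster dictionaries. They exist in every rank only because of the nonnegativity constraint, and they show that high coherence does not by itself prevent a greedy algorithm from being exact. For full column rank, we also found exactly when the existing matrix-wise heuristics are exact, and showed that no efficiently checkable description exists for Salmon with exact fronts unless P = NP.

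These results concern exactness for all data. They do not estimate how often an algorithm succeeds on a given dataset. Our classification also uses the shared budget, which forces the fronts to be convex. Classifying the dictionaries whose optimal supports are nested for a single column remains open.
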